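# A NORMAL MAXIMUM PRINCIPLE FOR BILEVEL DYNAMIC PROBLEMS WITH NONADDITIVE $L^1$ PAYMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximum principle for bilevel dynamic problems whose lower level is a nonconvex free-endpoint problem for a differential inclusion, with a parametrization of class $C^2$ in the state. The leader is assumed to have an instrument that favors the recommended action over all other actions by a uniform margin. When this instrument is a payment, the principle is always normal. No calmness, uniqueness, second order condition or switching structure is assumed. The multiplier includes a measure on the follower's alternative optimal responses, which may have to be infinite.

The result covers control-affine followers with a polytope of controls who face unrestricted linear prices. It also covers followers with any compact control set who can be paid for compliance. For the latter class we prove existence of a relaxed solution, equality of the optimistic and pessimistic values, and Lipschitz dependence of the value on the dynamics.

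**Key words:** bilevel dynamic problems, differential inclusions, maximum principle, normality, relaxed controls.

**AMS subject classification:** 49K21, 49K40, 91A65.

## 1 Introduction

In a bilevel dynamic problem a leader chooses a function $\beta$ of time, and a follower then solves a control problem that depends on $\beta$. Ye [12, 13] and Ye and Zhu [16] obtained necessary conditions by expressing the follower's optimality through its value function. In [16] the lower level is a differential inclusion, and $\beta$ is a nonadditive $L^1$ perturbation of it.

As noted in [16, Remark 3.1], applications call for the normal case, in which the leader's cost has a positive multiplier. However, the value function constraint always admits an abnormal multiplier [14]. Normality is therefore obtained by assuming partial calmness [13, 14], which is restrictive even for convex followers [5].

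The older approach replaces the follower's problem by its first order conditions [2, 7]. This is justified for convex followers but can fail otherwise, as Mirrlees showed [8]. Mirrlees proposed attaching multipliers to the follower's other optimal responses as well. For finite dimensional programs the two approaches are combined in [15] under a weaker calmness condition, which is generic when the leader's variable is scalar [6]. The recent paper [1] uses directional single-valuedness and inner semicontinuity assumptions instead.

Our objective is a normal maximum principle whose hypotheses, in the main applications, can be read off from the data. We assume that the leader can reward the action it wants. We assume nothing about the follower's solution set, which may be a continuum and may contain singular or chattering arcs. We know of no earlier normal principle of this kind for nonconvex followers. In a polynomial example, the conditions of [16] hold only abnormally, and no finite measure on the alternative responses serves in our principle.

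The proof rests on three observations.

1. The follower's loss from a deviation should be divided by the $L^1$ size of the deviation. The resulting inequalities can all hold strictly, which the value function constraint never does.
2. The leader can chatter and reward one action at a time. This turns the equalities along a singular arc into inequalities.
3. A reward with an exponentially decreasing weight improves all these inequalities at once, because a deviation affects the state only at later times.

Several ingredients are borrowed. Our deviations are the hyperrelaxed adverse controls of Warga [11], and the language of recommendation and obedience is that of Myerson [9]. We pass from a finitely additive multiplier to a bounded density as in the Dubovitskii–Milyutin theory of regular mixed constraints (see [4]). The splitting into a local part and a measure follows the classical proof of the Lévy–Khintchine formula [3].

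The result has definite limits. We need more smoothness in the state than [16], and we allow no endpoint or state constraints. Our hypothesis on the instrument excludes purely additive perturbations. It also excludes linear prices acting on a follower whose cost is smooth and strictly convex in the control.

The problem and the main results are stated in §2. Applications and an example follow in §3. The technical lemmas are collected in §4, and the main results are proved in §5. The Appendix contains the remaining proofs for §3.

## 2 Statement of the problem and the main results

Let $V$ be a compact metric space of *actions* with at least two points. Let $I$ be a nonempty finite set of isolated points of $V$; these are the actions that the leader may recommend. Section 3.2 shows how an arbitrary compact control set fits this framework. Let $B$ be a nonempty closed subset of a Euclidean space and $C$ a nonempty closed convex subset of another. For $\beta=(b,c)\in\Omega:=B\times C$ put

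$$\phi(s,x,\beta,v)=\phi^0(s,x,b,v)+A(s,x,b,v)c,\qquad F(s,x,\beta)=co\{\phi(s,x,\beta,v):v\in V\},$$

$$H(s,x,p,\beta)=\max_{v\in V}\langle p,\phi(s,x,\beta,v)\rangle .$$

For $\beta\in L^1([0,1],\Omega)$, let $\Sigma_\beta$ be the solution set of

$$\begin{array}{lll}P(\beta)&\text{minimize}&g(x(1))\\&\text{subject to}&\dot x(s)\in F(s,x(s),\beta(s))\ \text{ a.e. in }[0,1],\quad x(0)=0\in R^n.\end{array}$$

The bilevel problem is

$$(BL)\qquad\text{minimize } f(x(1))\quad\text{subject to}\quad\beta\in L^1([0,1],\Omega),\ x\in\Sigma_\beta .$$

Running costs can be included as state variables. The following hypotheses are in force throughout.

**(H1)** $f$ is $C^1$ and $g$ is $C^2$.

**(H2)** $\phi^0$ and $A$ are measurable in $s$ and $C^2$ in $x$. Together with their first two $x$-derivatives they are continuous in $(x,b,v)$, and are bounded by $k(1+|b|)$ and by $k$ respectively.

**Plans.** Put $Z=\Omega\times I$ and $S=[0,1]\times Z$, with points $a=(\beta,i)$ and $\sigma=(s,\beta,i)$. A *plan* is a measurable family $\pi_s$ of probability measures on $Z$ such that $1+|\beta|\le\omega(s)$ on $\operatorname{supp}\pi_s$, for some weight $\omega\in L^1$. We also write $\pi(d\sigma)=\pi_s(da)\,ds$. Thus a plan is a relaxed control of the leader together with a recommended action.

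**Deviations.** A *deviation* from $\pi$ is a measurable family $\theta(\sigma)$ of nonnegative measures on $V\setminus\{i\}$ with mass $|\theta|(\sigma)\le1$. Under it the follower plays

$$\hat\theta(\sigma)=\theta(\sigma)+(1-|\theta|(\sigma))\delta_i$$

instead of $i$. The set $\Theta$ of deviations is convex, compact and metrizable in the weak star topology of $L^1(\pi;C(V))^*$. The *size*

$$\|\theta\|=\int_S\omega(s)|\theta|(\sigma)\,d\pi$$

is continuous on $\Theta$. We use a jointly measurable version of $(\sigma,\theta)\mapsto\theta(\sigma)$, obtained as a limit of averages over finite partitions of $S$.

Write $\phi_v(\sigma,x)=\phi(s,x,\beta,v)$, define $A_v$ likewise, and put $h_v(\sigma,x,p)=\langle p,\phi_v(\sigma,x)\rangle$. For any such family $\Gamma_v$ set

$$\bar\Gamma(s,\cdot)=\int_Z\Gamma_i(\sigma,\cdot)\,\pi_s(da),\qquad[\Gamma]_\theta(s,\cdot)=\int_Z\int_V(\Gamma_v-\Gamma_i)(\sigma,\cdot)\,\theta(\sigma)(dv)\,\pi_s(da).$$

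Let $z^\theta=(y^\theta,p^\theta)$ solve

$$\begin{aligned}\dot y&=(\bar\phi+[\phi]_\theta)(s,y),&y(0)&=0,\\-\dot p&=\nabla_x(\bar h+[h]_\theta)(s,y,p),&-p(1)&=\nabla g(y(1)).\end{aligned}\tag{1}$$

We write $z=(x,p)$ for $z^0$ and call $x$ the trajectory of the plan. The follower's loss from deviating is

$$\Delta(\theta)=g(y^\theta(1))-g(x(1)).$$

The plan is *obeyed* if $\Delta\ge0$ on $\Theta$. It is *optimal* if it is obeyed and $f(x(1))\le\inf(BL)$.

Suppose that $(x,\beta)$ solves $(BL)$ and $x$ is generated by a relaxed control $u(s)$ carried by $I$. Then $\pi_s=\delta_{\beta(s)}\otimes u(s)$ is an optimal plan, and $\Delta(\theta)=0$ means that $y^\theta\in\Sigma_\beta$.

The next hypothesis says that the leader can favor a recommended action at any instant. The last says that it does so by a payment.

**(H3)** There are vectors $d_i$, $i\in I$, with $C+d_i\subset C$, such that for almost all $s$,

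$$\langle p(s),[A(s,x(s),b,i)-A(s,x(s),b,v)]d_i\rangle\ge1\qquad\forall b\in B,\ i\in I,\ v\ne i.$$

**(H4)** There are a subspace $E\subset R^n$ and a vector $\ell$ such that:

- $\phi^0$ and $A$ are invariant under translations of $x$ by $E$;
- $g(x+x')=g(x)+\langle\ell,x'\rangle$ for all $x\in R^n$ and $x'\in E$;
- $A(s,x,b,v)d_i\in E$ for all $s,x,b,v,i$.

Under (H4), system (1) gives $\langle p^\theta(s),x'\rangle=-\langle\ell,x'\rangle$ for $x'\in E$. One may then replace $p(s)$ by $-\ell$ in (H3).

**Theorem 2.1** *Let $\pi$ be an optimal plan satisfying* (H3). *Then there exist $\lambda\ge0$, a measurable family $m(\sigma)$ of nonnegative measures on $V\setminus\{i\}$, a nonnegative Borel measure $\nu$ on $\Theta\setminus\{0\}$, and absolutely continuous arcs $\xi,q$ with the following properties. Functions are evaluated along $(x,p)$ unless otherwise indicated.*

(i) *$(\lambda,m,\nu)\ne0$, and the function $|m|(\sigma)+\int|\theta|(\sigma)\,\nu(d\theta)$ is $\pi$-essentially bounded.*

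(ii) *$\Delta(\theta)=0$ for $\nu$-almost all $\theta$. For $\pi$-almost all $\sigma$, $m(\sigma)$ is carried by $\{v:h_v=h_i=H\}$.*

(iii)
$$\begin{aligned}\dot\xi&=D_x\bar\phi\,\xi+[\phi]_m,&\xi(0)&=0,\\-\dot q&=D_x\bar\phi^{\,T}q-\nabla_x^2\bar h\,\xi-[\nabla_xh]_m,&-q(1)&=\lambda\nabla f(x(1))-\nabla^2g(x(1))\xi(1).\end{aligned}$$

(iv) *For almost all $s$, $\pi_s$ is carried by the maximizers of*

$$\mathcal H(s,\beta,i)=\langle q,\phi_i\rangle-\langle p,D_x\phi_i\,\xi\rangle-\int\big[H(s,z^\theta(s),\beta)-H(s,z(s),\beta)\big]\,\nu(d\theta)$$

*over the set $O(s)=\{(\beta,i)\in Z:h_i(\sigma,z(s))=H(s,z(s),\beta)\}$.*

(v) *For $\pi$-almost all $\sigma$, the normal cone $N_C(c)$ contains*

$$\begin{aligned}r(\sigma)={}&A_i^Tq-(D_xA_i\,\xi)^Tp+\int(A_i-A_v)^Tp\;m(\sigma)(dv)\\&+\int\Big[A_i^Tp-\int A_v(\sigma,y^\theta(s))^Tp^\theta(s)\,\hat\theta(\sigma)(dv)\Big]\nu(d\theta).\end{aligned}$$

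*If* (H4) *also holds, then one may take $\lambda=1$.*

The use of plans introduces no gap:

**Theorem 2.2** *Let $\pi$ be an obeyed plan satisfying* (H3) *and* (H4). *Then there are $\beta^N\in L^1([0,1],\Omega)$ such that $\Sigma_{\beta^N}$ consists of a single arc $x^N$, and $x^N\to x$ uniformly.*

**Remark 2.1.** By (i), $\int\|\theta\|\,d\nu<\infty$. Together with Lemma 4.1 below, (i) shows that the integrals in (iv) and (v) converge absolutely, although $\nu$ may be infinite. The multiplier $m$ belongs to the follower's maximum condition, as in the first order approach. A finite $\nu$ plays the role of the convex hull over $\Sigma_\beta$ in [16, Theorem 3.2].

**Remark 2.2.** If $F(s,x,\beta)=G(s,x)+\beta$, then $A$ does not depend on $v$ and (H3) fails. Nonadditivity is thus essential to the result.

## 3 Application to pricing and incentive problems

In §3.1 and §3.2 the state is $x=(x_1,x_2)$, where the scalar $x_2$ records payments. The functions $\psi$ and $\chi$ are measurable in $s$ and $C^2$ in $x_1$. Together with their first two $x_1$-derivatives they are continuous in the variables other than $s$ and bounded by $k$. The function $g_0$ is $C^2$.

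### 3.1 Linear prices

The follower chooses $v(s)$ in a polytope $Q$ and minimizes $g_0(x_1(1))+x_2(1)$ subject to

$$\dot x_1=\psi(s,x_1,b,v),\qquad\dot x_2=\chi(s,x_1)\langle c,v\rangle .$$

Here $\psi$ is affine in $v$, $\chi\ge\chi_0>0$, and the price $c$ is unrestricted. The leader's cost $f$ is any $C^1$ function.

**Corollary 3.1** *Every solution of this bilevel problem satisfies* (i)–(v) *with $\lambda=1$.*

*Proof.* Let $V=I$ be the set of vertices of $Q$. Choose $d_i$ with $\langle d_i,v-i\rangle\ge1/\chi_0$ for all vertices $v\ne i$. Then (H3) and (H4) hold with $E=\{0\}\times R$. ∎

### 3.2 Payment for compliance

Let $U$ and $B_0$ be arbitrary nonempty compact subsets of Euclidean spaces, and let

$$\dot x_1=\psi(s,x_1,b_0,v),\qquad v\in U.$$

The leader chooses $b_0(s)\in B_0$, recommends $u(s)\in U$, and pays at the rate $c(s)\ge0$ while the follower complies. The follower minimizes $g_0(x_1(1))-x_2(1)$. The leader minimizes $f_0(x_1(1))+x_2(1)$, where $f_0$ is $C^1$.

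Formally, $V$ is $U$ with an added isolated point $*$, and $I=\{*\}$, $b=(b_0,u)$, $C=[0,\infty)$. The velocities are

$$\phi_v=(\psi(s,x_1,b_0,v),0)\quad(v\in U),\qquad\phi_*=(\psi(s,x_1,b_0,u),c).$$

**Theorem 3.1** *For this problem the following hold.*

(a) *An optimal plan exists. Every arc that solves $(BL)$ is the trajectory of an optimal plan.*

(b) *$\inf(BL)$ equals the pessimistic value $\inf_\beta\sup_{x\in\Sigma_\beta}f(x(1))$.*

(c) *Every optimal plan satisfies* (i)–(v) *with $\lambda=1$, and* (v) *reads*

$$|m|(\sigma)+\int|\theta|(\sigma)\,\nu(d\theta)\le1,\quad\text{with equality where }c>0.\tag{2}$$

(d) *Let $\tilde\psi$ satisfy the same assumptions as $\psi$. Replacing $\psi$ by $\tilde\psi$ changes $\inf(BL)$ by at most*

$$K\int_0^1\sup_{x_1,b_0,v}\big(|\psi-\tilde\psi|+|D_{x_1}\psi-D_{x_1}\tilde\psi|\big)\,ds,$$

*where $K$ depends only on $k$, $f_0$ and $g_0$.*

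Condition (2) says that the binding deviations cover each paid instant with total weight one. It is a continuous time analogue of a balanced family of coalitions [10].

### 3.3 Sharpness of the conditions

Once the behavior to be induced is fixed, the conditions characterize the optimal payments.

**Proposition 3.1** *Assume* (H4), *that the range of $A$ lies in $E$, and that $f(x+x')=f(x)+\langle\ell',x'\rangle$ for $x'\in E$ and some vector $\ell'$. Let an obeyed plan $\pi$ satisfy* (i)–(iii) *and* (v) *with $\lambda=1$. Then no obeyed plan obtained from $\pi$ by replacing $c$ with a measurable function $c'(\sigma)\in C$ has a smaller cost.*

**Example 3.1.** This example shows that $\nu$ may have to be infinite. The follower works or idles, the wage $c\in R$ is unrestricted, and the state $(x_0,\dots,x_4)$ has velocities

$$\phi_{\rm work}=(0,0,0,1-c,c),\qquad\phi_{\rm idle}=(1,s,s^2,0,0).$$

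Let

$$g=x_2-3x_0x_1+\tfrac{13}{6}x_0^3+x_3,\qquad f=x_4+Mx_0.$$

Hypotheses (H1)–(H4) hold with $I=\{\text{work}\}$ and $d=1$.

Let $\theta(s)\in[0,1]$ be the idle fraction and $\tau=\int\theta$. Then $g=R(\theta)+\int(1-c)(1-\theta)$, where

$$R(\theta)=\int_0^1(s-\tau)(s-2\tau)\theta(s)\,ds+\frac{\tau^3}{6}.$$

The integral of $(s-\tau)(s-2\tau)$ over $[\tau,2\tau]$ is $-\tau^3/6$. Hence $R\ge0$, with equality exactly for $\theta_\tau=1_{[\tau,2\tau]}$, $0\le\tau\le1/2$. These are the follower's optimal responses to $c\equiv1$.

We claim that $c\equiv1$, $\theta\equiv0$ solves $(BL)$, with cost $1$, when $M$ is large. Let $K$ bound the first two derivatives of $R$ on the unit ball of $L^1$. Let $\theta$ be an optimal response to some $c$. Put $T_N=[2^{-N},2^{1-N}]$ and $\kappa_N=(1-\theta)1_{T_N}$ for $N\ge1$. Comparing $\theta$ with $\theta+\kappa_N$, and using $R(0)=R(1_{T_N})=0$, we get

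$$\int(1-c)\kappa_N\le R(\theta+\kappa_N)-R(\theta)\le R(\kappa_N)+K\tau|T_N|\le K\int_{T_N}\theta+K\tau|T_N| .$$

Summing over $N$ gives $\int c(1-\theta)\ge1-(1+2K)\tau$. This proves the claim for $M\ge1+2K$.

At this solution $h_{\rm work}-h_{\rm idle}=s^2$, so $m=0$. Regard $\nu$ as a measure in $\tau$. Then (v) becomes

$$\nu([s/2,s])=1\quad\text{for almost all }s\in(0,1).$$

The measure $\sum_{N\ge1}\delta_{2^{-N}}$ solves this equation, and every solution has infinite mass.

For comparison, truncate $g$ outside a large ball and apply [16, Theorem 3.2]. Its conditions require a probability measure $\mu$ on $[0,1/2]$ with $\lambda=(1-\lambda)\mu([s/2,s])$ for almost all $s$. Letting $s\to0$ forces $\lambda=0$. The first order approach fails too, since the follower's maximum condition accepts the wage $1-s^2$, which costs only $2/3$.

The multiplier $m$ is needed as well. If $R$ is replaced by $\tau^2$ and $M\ge3$, the same pair is optimal, because $c\ge1-2\tau$ wherever the follower works. The response to $c\equiv1$ is now unique, so $\nu=0$ and $|m|=1$.

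## 4 Preliminaries and technical results

We use the following standard facts on relaxed controls [11, Chapters IV and VI].

- The trajectories of $F$ are those generated by measurable families of probability measures on $V$.
- Given a measurable compact-valued map $s\mapsto U(s)$, the measurable families of probability measures on $U(s)$ form a sequentially compact set, in which the Dirac families are dense. Convergence here means convergence of the integrals of Carathéodory functions that are integrably bounded on $U(s)$.
- Under (H1), (H2) and a common weight $\omega$, this convergence implies uniform convergence of the states and costates.

We also use the adjoint formula. Let $\Phi_t(s,y)$ be polynomial in $t$, with coefficients that are $C^1$ in $y$ and integrably bounded together with their derivatives. Let $(y_t,p_t)$ be its state and costate, as in (1). Then

$$\frac d{dt}g(y_t(1))=-\int_0^1\langle p_t,\partial_t\Phi_t(s,y_t)\rangle\,ds.\tag{3}$$

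Below, $K$ denotes constants that do not depend on the deviation or on small $t$.

### 4.1 Dependence on the deviation

A *kernel* is a function $\gamma(\sigma,v)$ that is measurable in $\sigma$, continuous in $v$, and bounded by a multiple of $\omega(s)$. Put

$$\langle\gamma,\theta\rangle=\int_S\int_V\gamma\,d\theta(\sigma)\,d\pi.$$

Let $\mathcal T$ be the space of continuous functions $\Psi$ on $\Theta$ such that $\Psi(0)=0$ and, for some kernel $\Psi'$,

$$\Psi(\theta)=\langle\Psi',\theta\rangle+o(\|\theta\|)\qquad\text{as }\|\theta\|\to0.$$

For $\Psi\in\mathcal T$ the ratio $\Psi/\|\cdot\|$ is bounded. If $\Psi\ge0$, then for $\pi$-almost all $\sigma$ we have $\Psi'(\sigma,v)\ge0$ for all $v\ne i$. To see this, test with small multiples of Dirac deviations on measurable subsets of $S$.

**Lemma 4.1** *The map $\theta\mapsto z^\theta$ is continuous into the space of continuous arcs, and*

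$$|y^\theta(s)-x(s)|\le K\int_{[0,s]\times Z}\omega|\theta|\,d\pi,\qquad\|z^\theta-z\|_\infty\le K\|\theta\|.\tag{4}$$

*With $\gamma^\theta(\sigma,v)=(h_i-h_v)(\sigma,z^\theta(s))$, we have*

$$\Delta(\theta)=\int_0^1\langle\gamma^{t\theta},\theta\rangle\,dt.\tag{5}$$

*In particular $\Delta\in\mathcal T$ and $\Delta'=\gamma^0$. If $\theta$ minimizes $\Delta$, then*

$$\langle p^\theta(s),\dot y^\theta(s)\rangle=\int_ZH(s,z^\theta(s),\beta)\,\pi_s(da)\quad\text{a.e.}\tag{6}$$

*Proof.* All the arcs $z^\theta$ lie in a fixed ball, on which the right side of (1) is Lipschitz of rank $K\omega$. The terms containing $\theta$ are at most $K\omega\int|\theta|\,d\pi_s$. Gronwall's inequality, applied first to $y$ and then to $p$, gives (4). Continuity follows from the weak star convergence of these terms and the same inequality.

Formula (5) is (3) along the segment $t\theta$. Since $|\gamma^{t\theta}-\gamma^0|\le K\omega\|\theta\|$, it gives $\Delta'=\gamma^0$. Finally, apply (3) along all segments in $\Theta$ that start at a minimizer $\theta$. This shows that $\hat\theta(\sigma)$ is carried by the maximizers of $v\mapsto h_v(\sigma,z^\theta(s))$, which gives (6). ∎

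### 4.2 From plans to ordinary controls

Call a plan *strictly obeyed* if $\Delta\ge\varepsilon\|\cdot\|$ on $\Theta$ for some $\varepsilon>0$ and some weight $\omega$.

**Lemma 4.2** *The conclusion of Theorem 2.2 holds for every strictly obeyed plan, without* (H3) *or* (H4).

*Proof.* We have $\gamma^0(\sigma,v)\ge\varepsilon\omega(s)$ for $\pi$-almost all $\sigma$ and all $v\ne i$. By continuity, for almost all $s$ this holds on the whole of $\operatorname{supp}\pi_s$.

Choose measurable $a^N(s)=(\beta^N(s),i^N(s))\in\operatorname{supp}\pi_s$ such that the plans $\delta_{a^N(s)}$ converge to $\pi$. We mark the objects attached to these plans by $N$. Then $z^N\to z$ uniformly. Every trajectory of $F(\cdot,\cdot,\beta^N)$ comes from a deviation from the $N$-th plan. It therefore suffices to show that, for large $N$, $\Delta^N$ is positive at every nonzero deviation.

Suppose instead that $\theta^N\ne0$ and $\Delta^N(\theta^N)\le0$ along a subsequence. We may assume that the families $\delta_{a^N(s)}\otimes\hat\theta^N$ converge on $\operatorname{supp}\pi_s\times V$. The limit has first marginal $\pi$, so it disintegrates into $\pi$ and $\hat\theta$ for some $\theta\in\Theta$. The set $\{v\ne i\}$ is open and closed, so $\|\theta^N\|\to\|\theta\|$. Moreover,

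$$\varepsilon\|\theta\|\le\Delta(\theta)=\lim\Delta^N(\theta^N)\le0.$$

Hence $\|\theta^N\|\to0$. The constant in (4) is the same for all these plans. Thus the arcs $z^{N,t\theta^N}$ converge to $z$, uniformly in $s$ and in $t\in[0,1]$. Now (5) gives

$$\Delta^N(\theta^N)\ge(\varepsilon-o(1))\|\theta^N\|>0,$$

a contradiction. ∎

### 4.3 Variations of a plan

Fix an obeyed plan $\pi$. A *variation* consists of two items.

- A measurable function $e(\sigma)$, bounded by a multiple of $\omega$, such that $c+te(\sigma)\in C$ $\pi$-almost everywhere for all small $t\ge0$.
- Finitely many points $a_j=(\beta_j,i_j)\in Z$ and bounded measurable functions $\alpha_j(s)\ge0$ such that, for some $\delta>0$,

$$(h_{i_j}-h_v)(s,a_j,z(s))\ge\delta\omega(s)\qquad\text{whenever }\alpha_j(s)>0\text{ and }v\ne i_j.\tag{7}$$

Put $\alpha=\sum_j\alpha_j$. For small $t>0$, form a plan $\pi^t$ as follows. Change $c$ to $c+te$ in $\pi_s$, multiply the resulting measure by $1-t\alpha(s)$, and add $t\sum_j\alpha_j(s)\delta_{a_j}$. This plan has a weight $K\omega$. We denote its trajectory by $x^t$.

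Define

$$P(s,y,p')=\Big\langle p',\ \overline{Ae}(s,y)+\sum_j\alpha_j(s)\big(\phi(s,y,\beta_j,i_j)-\bar\phi(s,y)\big)\Big\rangle .$$

Let $p_f$ solve $-\dot p_f=D_x\bar\phi^{\,T}p_f$, $-p_f(1)=\nabla f(x(1))$. By (3),

$$f(x^t(1))=f(x(1))+tf'+o(t),\qquad f':=-\int_0^1P(s,x,p_f)\,ds.\tag{8}$$

Finally put $\Psi(\theta)=G(\theta)-G(0)$, where

$$G(\theta)=-\int_0^1\Big\{\big\langle p^\theta,(\overline{Ae}+[Ae]_\theta)(s,y^\theta)\big\rangle+\sum_j\alpha_j\big[H(s,z^\theta,\beta_j)-\langle p^\theta,\dot y^\theta\rangle\big]\Big\}ds.$$

Variations can be added and multiplied by positive numbers. The pairs $(f',\Psi)$ therefore form a convex cone containing $0$.

**Lemma 4.3** *We have $\Psi\in\mathcal T$ and*

$$\langle\Psi',\theta\rangle=-\int_0^1\big\{D_zP(s,z)\zeta^\theta+\langle p,[Ae-\alpha\phi]_\theta(s,x)\rangle\big\}ds,\tag{9}$$

*where $\zeta^\theta=(\xi,\eta)$ solves*

$$\begin{aligned}\dot\xi&=D_x\bar\phi\,\xi+[\phi]_\theta,&\xi(0)&=0,\\-\dot\eta&=D_x\bar\phi^{\,T}\eta+\nabla_x^2\bar h\,\xi+[\nabla_xh]_\theta,&-\eta(1)&=\nabla^2g(x(1))\xi(1).\end{aligned}\tag{10}$$

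*If $\Delta+\Psi\ge\varepsilon\|\cdot\|$ on $\Theta$ for some $\varepsilon>0$, then $\pi^t$ is strictly obeyed for all small $t>0$.*

*Proof.* A deviation from $\pi^t$ pulls back to a pair $(\theta,\kappa)$. Here $\theta\in\Theta$, and $\kappa_j(s)$ is a measure of mass at most one on $V\setminus\{i_j\}$. The size of the deviation is at most

$$K(\|\theta\|+t\|\kappa\|),\qquad\text{where }\|\kappa\|=\sum_j\int\omega\alpha_j|\kappa_j|\,ds\le K.$$

Its vector field is

$$\Phi=(1-t\alpha)\big(\bar\phi+[\phi]_\theta+t\,\overline{Ae}+t[Ae]_\theta\big)+t\sum_j\alpha_j\int_V\phi(s,\cdot,\beta_j,v)\,\hat\kappa_j(dv).$$

Denote the corresponding state and costate by $z^{t,\theta,\kappa}$, and the follower's cost by $J(t,\theta,\kappa)$. By Gronwall's inequality, $z^{t,\theta,\kappa}$ is Lipschitz in $t$, uniformly in $(\theta,\kappa)$. By (3), so is $\partial_tJ$.

**a. Expansion for $\kappa=0$.** Write the differential equations for $z^{t,\theta,0}$ as

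$$\dot z=X_t(s,z)+Y_t(s,z)\theta,$$

where the second term is linear in $\theta(s,\cdot)$. The derivative $D_zX_t$ is bounded by $K\omega$ and is continuous in $(t,z)$ for each $s$. The coefficient $Y_t$ is bounded by $K\omega$ and is Lipschitz in $(t,z)$ of rank $K\omega$.

Hence $w=z^{t,\theta,0}-z^{t,0,0}$ satisfies $\|w\|_\infty\le K\|\theta\|$ and

$$\dot w=D_zX_0(s,z(s))w+Y_0(s,z(s))\theta+\varrho,\qquad\|\varrho\|_{L^1}=o(\|\theta\|)$$

as $(t,\|\theta\|)\to(0,0)$. Indeed, the part of $\varrho$ coming from $X$ is $o(\|w\|_\infty)$ by the mean value theorem and dominated convergence. The part coming from $Y$ is at most $K(t+\|\theta\|)\|\theta\|$.

Since $g$ is $C^2$, $w$ satisfies the boundary conditions in (10) up to $o(\|\theta\|)$. Solving first for the state and then for the costate gives $w=\zeta^\theta+o(\|\theta\|)$ uniformly.

By (3), with $z^{t,\theta,0}$ inserted in the integrand,

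$$\partial_tJ(t,\theta,0)=-\int_0^1\{P_t+Q_t\theta\}\,ds.$$

Here $P_0=P$ and $Q_0\theta=\langle p,[Ae-\alpha\phi]_\theta\rangle$. The functions $P_t$ and $Q_t$ have the regularity just stated for $X_t$ and $Y_t$. The same argument shows that $\partial_tJ(t,\theta,0)-\partial_tJ(t,0,0)$ equals the right side of (9) up to $o(\|\theta\|)$. By variation of constants and Fubini's theorem, that right side is the pairing of $\theta$ with a kernel.

For small $\|\theta\|$, (4) and (7) show that $i_j$ attains the maximum in $H(s,z^\theta,\beta_j)$ wherever $\alpha_j>0$. Thus $G(\theta)=\partial_tJ(0,\theta,0)$ for such $\theta$. Also $G$ is continuous by Lemma 4.1. This proves that $\Psi\in\mathcal T$ and that (9) holds. Integration in $t$ gives

$$J(t,\theta,0)-J(t,0,0)=\Delta(\theta)+t\Psi(\theta)+o(t\|\theta\|)\quad\text{as }(t,\|\theta\|)\to(0,0).\tag{11}$$

**b. Large deviations.** Now assume $\Delta+\Psi\ge\varepsilon\|\cdot\|$. Since $\Delta\ge0$, we have $\Delta+t\Psi\ge t\varepsilon\|\cdot\|$ for $0<t\le1$. By the definition of $H$, $\partial_tJ(0,\theta,\kappa)\ge G(\theta)$. Hence, for some $K_1>0$,

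$$J(t,\theta,\kappa)-J(t,0,0)\ge t\varepsilon\|\theta\|-K_1t^2.$$

If $\|\theta\|\ge2K_1t/\varepsilon$, the right side is at least $t\varepsilon\|\theta\|/2$, and $t\|\kappa\|\le K\|\theta\|$.

**c. Small deviations.** Let $\|\theta\|\le2K_1t/\varepsilon$. Then all the arcs $z^{t,\theta,\kappa}$ are within $O(t)$ of $z$. For small $t$, (7) therefore holds along them with $\delta/2$ in place of $\delta$. Formula (3) along the segment from $0$ to $\kappa$ gives

$$J(t,\theta,\kappa)-J(t,\theta,0)\ge t\delta\|\kappa\|/2.$$

Together with (11), this yields for small $t$

$$J(t,\theta,\kappa)-J(t,0,0)\ge t\varepsilon\|\theta\|/2+t\delta\|\kappa\|/2.$$

In both cases, for fixed small $t$, the loss is at least a positive multiple of $\|\theta\|+t\|\kappa\|$. ∎

### 4.4 The effect of a reward

**Lemma 4.4** *Assume* (H3). *Let $w(\sigma)\ge0$ be bounded and measurable, and consider the variation $e=\omega wd_i$, $\alpha=0$. Then*

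$$|f'|\le K\int\omega w\,d\pi,\qquad\Psi(\theta)\ge\int\omega w|\theta|\,d\pi-K\|\theta\|\int\omega w\,d\pi,\tag{12}$$

*with $K$ independent of $w$. If* (H4) *also holds, then $w$ can be chosen so that $\Psi\ge\varepsilon\|\cdot\|$ for some $\varepsilon>0$.*

*Proof.* The first estimate follows from (8). Put $\rho_v^\theta(\sigma)=\langle p^\theta(s),A_v(\sigma,y^\theta(s))d_i\rangle$. Then

$$\Psi(\theta)=\int_S\omega w\Big[\rho_i^0-\int_V\rho_v^\theta\,\hat\theta(\sigma)(dv)\Big]d\pi .$$

By (H3) the bracket is at least $|\theta|(\sigma)-\max_v|\rho_v^\theta-\rho_v^0|$. By (4) this maximum is at most $K\|\theta\|$, which proves (12).

Under (H4), $\rho_v^\theta=-\langle\ell,A_v(\sigma,y^\theta(s))d_i\rangle$ does not involve the costate. The first estimate in (4) then gives, for some $K_2>0$,

$$|\rho_v^\theta-\rho_v^0|\le K_2\int_{[0,s]\times Z}\omega|\theta|\,d\pi .$$

Take $w(s)=\exp(-2K_2\int_0^s\omega)$, so that $K_2\int_s^1\omega w\le w(s)/2$. By Fubini's theorem,

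$$\Psi(\theta)\ge\int_S\omega|\theta|\Big(w(s)-K_2\int_s^1\omega w\Big)d\pi\ge\frac{w(1)}2\|\theta\|.\qquad∎$$

## 5 Proofs of the main results

**Proof of Theorem 2.2.** Take the variation from the last assertion of Lemma 4.4. By Lemma 4.3, $\pi^t$ is strictly obeyed for small $t>0$. Also $x^t\to x$ uniformly as $t\to0$. Apply Lemma 4.2 to each $\pi^t$ and take a diagonal sequence. ∎

**Proof of Theorem 2.1.**

**Step 1. Separation.** No variation satisfies both $f'<0$ and $\Delta+\Psi\ge\varepsilon\|\cdot\|$ with $\varepsilon>0$. Otherwise (8) and Lemmas 4.3 and 4.2 would give a feasible pair of $(BL)$ with cost below $f(x(1))$.

Hence the convex set of pairs

$$\big(-f',\ (\Delta+\Psi)/\|\cdot\|\big)\in R\times\ell^\infty(\Theta\setminus\{0\})$$

misses the interior of the positive cone. So there is a nonzero positive linear functional $(\lambda,\mu)$ that is nonpositive on this set.

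For $\Psi\in\mathcal T$ put $\mathcal L\Psi=\mu(\Psi/\|\cdot\|)$. Using the zero variation and $\Delta\ge0$, we obtain

$$\mathcal L\Delta=0,\qquad\mathcal L\Psi\le\lambda f'\quad\text{for every variation}.\tag{13}$$

**Step 2. Normality.** Assume (H4) and suppose that $\lambda=0$. Lemma 4.4 provides a variation with $\varepsilon\mu(1)\le\mathcal L\Psi\le0$. Then $\mu=0$, a contradiction. So under (H4) we may scale to $\lambda=1$.

**Step 3. Representation of $\mathcal L$.** By (12) and (13),

$$\mathcal L\Big(\theta\mapsto\int\omega w|\theta|\,d\pi\Big)\le K(\lambda+\mu(1))\int\omega w\,d\pi$$

for all bounded measurable $w\ge0$. Given a kernel $\gamma$, take $w=\max_v|\gamma|/\omega$ to get

$$|\mathcal L\langle\gamma,\cdot\rangle|\le K\int_S\max_v|\gamma(\sigma,v)|\,d\pi .\tag{14}$$

On continuous functions on the compact space $\Theta$, $\mu$ is represented by a finite Borel measure $\hat\mu$. Define $\nu(d\theta)=\hat\mu(d\theta)/\|\theta\|$ on $\Theta\setminus\{0\}$.

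Let $\gamma\ge0$ be a kernel. The function $\min(1,N\|\theta\|)\langle\gamma,\theta\rangle/\|\theta\|$ extends continuously by zero at $0$, and it is at most $\langle\gamma,\theta\rangle/\|\theta\|$. Letting $N\to\infty$ gives

$$0\le\int\langle\gamma,\theta\rangle\,\nu(d\theta)\le\mathcal L\langle\gamma,\cdot\rangle .$$

Kernels are dense in $L^1(\pi;C(V))$. By (14), the difference of the last two terms extends to a bounded positive linear functional of $\gamma$ on that space. It therefore has the form $\langle\gamma,m\rangle$, for a measurable family of nonnegative measures $m(\sigma)$. Kernels supported in $\{v=i\}$ give zero, so $m(\sigma)$ does not charge $i$. Estimate (14) also gives the bound in (i).

For $\Psi\in\mathcal T$, the function $(\Psi-\langle\Psi',\cdot\rangle)/\|\cdot\|$ extends continuously by zero at $0$. Applying $\mu$ to it yields

$$\mathcal L\Psi=\langle\Psi',m\rangle+\int\Psi\,d\nu .\tag{15}$$

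With $\Psi=\|\cdot\|$, this shows that $(m,\nu)=0$ would imply $\mu=0$. So (i) holds. With $\Psi=\Delta$, both terms on the right of (15) are nonnegative and their sum is zero. Since $\Delta'=h_i-h_v\ge0$, this gives (ii).

**Step 4. The adjoint system.** Let $(\xi,\eta)$ solve (10) with $m$ in place of $\theta$, and put $q=\lambda p_f-\eta$. Then (iii) holds. The function $P$ is linear in its last argument, so (8), (9) and (15) give

$$\begin{aligned}\mathcal L\Psi-\lambda f'={}&\int_0^1\big\{P(s,x,q)-\langle\nabla_xP(s,x,p),\xi\rangle-\langle p,[Ae-\alpha\phi]_m\rangle\big\}ds\\&+\int\Psi\,d\nu .\end{aligned}\tag{16}$$

When $\alpha=0$, Fubini's theorem and (i) turn this into

$$\mathcal L\Psi-\lambda f'=\int_S\langle r,e\rangle\,d\pi .\tag{17}$$

Take $e=1_T\,(c'-c)$, where $T\subset S$ is measurable and $c'$ runs through a countable dense subset of $C$. Then (13) and (17) give (v).

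**Step 5. The maximum condition.** Take $e=0$ and a single point $a'=(\beta',i')$, with a function $\alpha$ satisfying (7). By (ii), $\langle p,[\phi]_m\rangle=0$ almost everywhere. Also (6) holds for $\theta=0$ and for $\nu$-almost all $\theta$. Thus (13) and (16) become

$$\int_0^1\alpha(s)\Big[\mathcal H(s,a')-\int_Z\mathcal H(s,a)\,\pi_s(da)\Big]ds\le0 .$$

Let $a'$ run through a countable dense subset of $Z$, and let $\delta\to0$ in (7). For almost all $s$ we get

$$\mathcal H(s,a')\le\int_Z\mathcal H(s,a)\,\pi_s(da)\tag{18}$$

for each of these points that lies in

$$O^\circ(s)=\{(\beta,i):h_i>h_v\text{ at }z(s)\text{ for all }v\ne i\}.$$

This set is open in $Z$, because $V\setminus\{i\}$ is compact. It is dense in $O(s)$, because by (H3) replacing $c$ with $c+td_i$, $t>0$, moves any point of $O(s)$ into it. The function $\mathcal H(s,\cdot)$ is continuous, by (4) and dominated convergence. So (18) holds for all $a'\in O(s)$.

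By (ii), $\pi_s$ is carried by $O(s)$. It is therefore carried by the maximizers of $\mathcal H(s,\cdot)$ over $O(s)$. This is (iv). ∎

## 6 Appendix

**Proof of Theorem 3.1.** The last component of every costate $p^\theta$ is $1$. So every plan satisfies (H3) and (H4), with $d_*=1$ and $E=\{0\}\times R$. Part (c) is Theorem 2.1. Indeed, the last component of $q$ is $-1$, so $r=-1+|m|+\int|\theta|\,d\nu$.

**Step 1. Feasible pairs give obeyed plans.** Let $x\in\Sigma_\beta$ be generated by a relaxed control on $V$. Form a plan as the image of this relaxed control under

$$*\mapsto(\beta(s),*),\qquad v\mapsto((b_0(s),v,0),*)\quad(v\in U).$$

In words, an action that was taken without being recommended is now recommended with no payment. The plan has trajectory $x$. Each deviation from it gives a trajectory of $F(\cdot,\cdot,\beta)$, so it is obeyed. This proves the second assertion of (a).

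**Step 2. Payments can be bounded.** By Gronwall's inequality there is a constant $K_0$, depending only on $k$ and $g_0$, such that

$$|g_0(y_1^\theta(1))-g_0(y_1^{\theta'}(1))|\le K_0\int|\theta-\theta'|\,d\pi$$

for every plan and all deviations $\theta'\le\theta$. In an obeyed plan, replace $c$ by $\min(c,K_0)$. Given $\theta$, put $\theta'=\theta1_{\{c\le K_0\}}$. The new loss from $\theta$ is

$$g_0(y_1^\theta(1))-g_0(x_1(1))+\int c|\theta'|\,d\pi+K_0\int|\theta-\theta'|\,d\pi\ \ge\ \Delta(\theta')\ \ge\ 0 .$$

So the new plan is obeyed, and its cost is no larger.

**Step 3. Existence.** By Steps 1 and 2, there are obeyed plans $\pi^N$, carried by a fixed compact subset of $Z$, with costs at most $\inf(BL)+1/N$. Let $\pi$ be the limit of a subsequence.

A deviation that is continuous in $\sigma$ can be used against every $\pi^N$, and the corresponding losses converge. Hence $\Delta\ge0$ at such deviations from $\pi$. They are dense in $\Theta$, by Lusin's theorem and a partition of unity. So $\pi$ is obeyed, and therefore optimal. This completes (a).

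Theorem 2.2 now gives controls $\beta^N$ with unique responses, whose costs tend to the cost of $\pi$. This proves (b).

**Step 4. Stability.** Let $\varrho(s)$ be the integrand in (d), and let $\pi$ be optimal for $\psi$. The first components $y_1^\theta,p_1^\theta$ do not depend on the payments. When $\psi$ is replaced by $\tilde\psi$, they change by at most $K\|\varrho\|_{L^1}$. So the kernels

$$\gamma^\theta=c+\big\langle p_1^\theta,\psi(s,y_1^\theta,b_0,u)-\psi(s,y_1^\theta,b_0,v)\big\rangle$$

change by at most $K(\varrho(s)+\|\varrho\|_{L^1})$.

Increase $c$ by this amount. By (5), the resulting plan is obeyed for $\tilde\psi$, and its cost exceeds that of $\pi$ by at most $K\|\varrho\|_{L^1}$. By Theorem 2.2, this cost bounds the value for $\tilde\psi$ from above. Exchanging $\psi$ and $\tilde\psi$ gives (d). ∎

**Proof of Proposition 3.1.** Enlarging $\omega$ if necessary, regard $e=c'-c$, $\alpha=0$ as a variation. The change of prices moves each $y^\theta(s)$ by the vector

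$$\int_0^s(\overline{Ae}+[Ae]_\theta)(s',y^\theta(s'))\,ds'\in E.$$

So the new loss function is exactly $\Delta+\Psi$, and the leader's cost changes by exactly $f'$.

Define $\mathcal L$ by (15). It is nonnegative on the nonnegative functions in $\mathcal T$, and $\mathcal L\Delta=0$ by (ii). Identity (17) uses only (i) and (iii), so (v) gives $f'\ge\mathcal L\Psi$. If the new plan is obeyed, then $\Delta+\Psi\ge0$, and hence $f'\ge\mathcal L(\Delta+\Psi)\ge0$. ∎
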